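# A critical convergence rate for limiting control of partially observable systems with Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove two results on the time-varying partially observable (PO) system

$$x_{t+1}=F_t(x_t,a_t)+\xi_t,\qquad y_t=G_t(x_t)+\eta_t,$$

with standard Gaussian noise, a compact action set and a bounded continuous cost. The coefficients are continuous and lie within uniform distance $\varepsilon_t$ of those of a limiting system. Both systems start in a compact set. We assume that, uniformly over policies and starting times, their return times to that set have tails $O(e^{-\lambda_0-\cdots-\lambda_{u-1}})$, where $\lambda_t\downarrow0$ and this bound is summable in $u$.

The first result concerns the case $\limsup\varepsilon_t^2/\lambda_t<2$. The filter of the limiting system, fed with the actual observations, then merges with the true filter, and the optimal controller of the limiting system is asymptotically discount optimal. The second result shows that, for every such sequence $\{\lambda_t\}$, the constant 2 cannot be increased. Above it we construct a scalar system, perturbed only by a vanishing sensor offset, for which both conclusions fail. For tails $O(u^{-k})$ with $k>1$, the critical rate in the worst case is thus $\sqrt{2k/t}$.

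**Keywords:** Partially observable control systems; time-varying systems; misspecified filters; asymptotic discount optimality; subgeometric recurrence.

## 1 Introduction

Consider a PO control system with state and observation equations

$$x_{t+1}=F_t(x_t,a_t)+\xi_t,\qquad y_t=G_t(x_t)+\eta_t, \tag{1.1}$$

whose coefficients converge, as $t\to\infty$, to those of the *limiting system*

$$x_{t+1}=F_\infty(x_t,a_t)+\xi_t,\qquad y_t=G_\infty(x_t)+\eta_t. \tag{1.2}$$

Hernández-Lerma and Romera [7] give conditions for (1.2) to have an $\alpha$-discount optimal policy. They compare (1.2) with the systems obtained by freezing the coefficients at time $n$, and their Lemma 4.1 shows that a single step of the frozen filter converges to a single step of the limiting filter. We ask how far these results extend to the system (1.1) itself. If the filter and the optimal controller of (1.2) are run on (1.1), do they become correct in the long run?

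We answer this question for Gaussian noise and bounded costs. The answer compares two rates. One is $\varepsilon_t^2/2$, where $\varepsilon_t$ is the uniform distance between the coefficients of (1.1) and (1.2). It bounds the relative entropy between the two models at step $t$. The other is the hazard rate $\lambda_t\downarrow0$ of a summable bound on the tail of the return time to a compact set. That bound is assumed for both systems and all policies.

The first main result (Theorem 2.4) says that the answer is yes if

$$\limsup_{t\to\infty}\frac{\varepsilon_t^2}{2\lambda_t}<1. \tag{1.3}$$

The limiting sensor $G_\infty$ may be any continuous function. The errors need not be square summable, so the laws of the two systems may be mutually singular.

The second main result (Theorem 2.6) says that the 1 in (1.3) cannot be replaced by a larger number, whatever the hazard rate. In the example the state equations of (1.1) and (1.2) are identical, and $G_t-G_\infty$ is a constant that tends to zero. Nevertheless, during arbitrarily long periods the limiting filter is almost singular to the true one, and the controller takes the wrong action with probability close to one. This is an effect of partial observation. In the completely observable (CO) case, whose limiting system is studied in [8], uniform convergence at any rate is enough in our setting (see §5).

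To prove the first result we compare the true trajectory with a trajectory drawn from the posterior of the wrong model. We measure time by the accumulated hazard, and on that clock the recurrence becomes geometric. For the second result we build rare long excursions during which (1.2) imitates the observations of (1.1).

The robustness theorems of Kara and Yüksel [9] concern costs discounted from time zero, which do not detect this late behavior. Error bounds for misspecified filters that are uniform in time are known for mixing signals [12]. Kleptsyna and Veretennikov [11] obtain such bounds under exponential recurrence and a restriction on the likelihood that excludes Gaussian observation noise, and they leave slower recurrence for further research. Van Handel [14] proves a time-average approximation theorem for general ergodic signals, with tightness of the approximate filters as a hypothesis. González, Akyildiz, Crisan and Míguez [5] prove merging for a correctly specified sensor, under non-expansive updates, accumulated contraction and a summability condition on the errors. We know of no earlier result that identifies a critical rate for a given subgeometric tail. Our last step, Lemma 3.5, is the two-copy inequality of [10] and [1]. The main new ingredients are the tightness estimate in Lemma 3.4 and the matching example.

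The assumptions and the two theorems are stated in §2. The proofs occupy §3 and §4, and §5 contains some comments on the hypotheses.

## 2 The time-varying PO system

We first fix notation, and then describe the filters and the optimality criterion.

**Remark 2.1.** (a) The state space is $\mathrm X=\mathbb R^{d_1}$, and the observations lie in $\mathbb R^{d_2}$. We write $\mathbb P(\mathrm X)$ for the set of probability measures on $\mathrm X$, and $B_R$ for the closed ball of radius $R$ about the origin. The total variation distance is $\|\varphi-\psi\|:=\sup_B|\varphi(B)-\psi(B)|\le1$. The standard Gaussian density, in any dimension, is denoted by $g$. Note that $g\le1$.

(b) For a sequence $\{\lambda_t\}$ put

$$\Lambda(s,t):=\sum_{v=s}^{t-1}\lambda_v,\qquad \Lambda_t:=\Lambda(0,t).$$

We call $\{\lambda_t\}$ a *hazard sequence* if $1\ge\lambda_0\ge\lambda_1\ge\cdots>0$, $\lambda_t\to0$, and $\sum_ue^{-\Lambda_u}<\infty$.

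**Assumption 2.2.**

(a) *The $\xi_t$ and $\eta_t$ are independent standard Gaussian vectors, independent of $x_0$.*

(b) *The action set $A$ is a compact metric space, and the cost $c:\mathrm X\times A\to[0,1]$ is continuous.*

(c) *The functions $F_t$ and $G_t$ are continuous for all $t\le\infty$, and for each finite $t$*

$$\varepsilon_t^2:=\sup_{x,a}|F_t(x,a)-F_\infty(x,a)|^2+\sup_x|G_{t+1}(x)-G_\infty(x)|^2<\infty .$$

**The two filters.** A *policy* $\pi$ chooses $a_t$ as a measurable function of $y_1,\dots,y_t$. For a system started at time $s$, it uses $y_{s+1},\dots,y_t$. Once the past is fixed, the continuation of a policy is again a policy.

Let the data be generated by (1.1) with initial distribution $\varphi_0$. The *true filter* $\varphi_t$ is the conditional law of $x_t$ given $y_1,\dots,y_t$. The *limiting filter* starts from a prior $\psi_0$ and processes the same data as if they came from (1.2):

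$$\psi_{t+1}(dx')\ \propto\ g\big(y_{t+1}-G_\infty(x')\big)\Big[\int g\big(x'-F_\infty(x,a_t)\big)\,\psi_t(dx)\Big]dx' .$$

**The limiting controller.** Fix $0<\alpha<1$. The system (1.2) has a weakly continuous transition law and an observation kernel that is continuous in total variation. By [4], these two properties and Assumption 2.2(b) yield an *optimal selector* (compare [7]). This is a measurable function $f^*:\mathbb P(\mathrm X)\to A$ which, applied to the filter of (1.2), gives an $\alpha$-discount optimal policy for (1.2) from every prior.

Let $\pi^\infty$ be the policy $a_t=f^*(\psi_t)$, applied to (1.1). Let $V_t(\varphi)$ be the optimal discounted cost of (1.1) when it is started at time $t$ with distribution $\varphi$. The loss of $\pi^\infty$ from time $t$ on is

$$\Delta_t:=E^{\pi^\infty}\Big[\sum_{u\ge t}\alpha^{u-t}c(x_u,a_u)-V_t(\varphi_t)\Big]\in\Big[0,\frac1{1-\alpha}\Big].$$

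Following Schäl [13], we call $\pi^\infty$ *asymptotically discount optimal* if $\Delta_t\to0$.

**Assumption 2.3.** *There are a hazard sequence $\{\lambda_t\}$, a constant $M_0\ge1$, and a compact set $C$ with $\varphi_0(C)=\psi_0(C)=1$, with the following property. If (1.1) or (1.2) is started at any time $s$ from any point of $C$, under any policy, then*

$$\Pr(x_{s+1}\notin C,\dots,x_{s+u}\notin C)\le M_0e^{-\Lambda_u}\qquad\forall u\ge1. \tag{2.1}$$

For uncontrolled chains, bounds of this kind are usually obtained from subgeometric drift conditions; see [2, 3].

**Theorem 2.4.** *Suppose that Assumptions 2.2 and 2.3 and condition (1.3) hold. Then:*

(a) *$\sup_\pi E^\pi\|\varphi_t-\psi_t\|\to0$ as $t\to\infty$;*

(b) *$\Delta_t\to0$ for every $\alpha\in(0,1)$ and every optimal selector.*

**Example 2.5.** Suppose that the left side of (2.1) is uniformly $O(u^{-k})$ with $k>1$. We may take $\lambda_t=\min\{1,k/(t+1)\}$, and (1.3) becomes

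$$\limsup\sqrt t\,\varepsilon_t<\sqrt{2k}.$$

Suppose instead that it is $O(\exp(-ku^p))$ with $k>0$ and $0<p<1$. We may take $\lambda_t=\min\{1,k(t+1)^p-kt^p\}$, and (1.3) becomes

$$\limsup t^{(1-p)/2}\varepsilon_t<\sqrt{2kp}.$$

By the next theorem, neither the exponents nor the constants can be improved.

**Sharpness.** The counterexample has the form

$$x_{t+1}=F(x_t)+\xi_t,\qquad y_t=G_\infty(x_t)+b_t+\eta_t,\qquad x_0=0, \tag{2.2}$$

where $\{b_t\}$ is deterministic. Its limiting system is obtained by deleting $b_t$. Both filters start from the correct prior, the unit mass at $0$.

**Theorem 2.6.** *Let $\{\lambda_t\}$ be any hazard sequence, and let $\theta>1$ and $0<\delta<1$. There is a system (2.2), with $d_1=d_2=1$, $A=\{0,1\}$ and $|G_\infty|\le1$, that satisfies Assumptions 2.2 and 2.3 for this sequence, has $\varepsilon_t^2\le2\theta\lambda_t$ for all $t$, and has the following properties:*

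(a) *$\limsup_tE\|\varphi_t-\psi_t\|=1$;*

(b) *$\limsup_t\Delta_t\ge(1-\delta)/(1-\alpha)$ for every $\alpha\in(0,1)$ and every optimal selector;*

(c) *if $t\lambda_t\to k\in(1,\infty)$, then*

$$\limsup_{n\to\infty}\frac1n\sum_{t<n}E^{\pi^\infty}c(x_t,a_t)\ge1-\delta,$$

*although the constant action $0$ has expected cost at most $\delta$ at every stage.*

## 3 Proof of Theorem 2.4

By (1.3) there are $\theta\in(0,1)$ and $D_0\ge0$ such that

$$\tfrac12\sum_{v=s}^{t-1}\varepsilon_v^2\le\theta\Lambda(s,t)+D_0\qquad\forall s\le t. \tag{3.1}$$

Put $\beta:=(1-\theta)/7$ and $\rho:=1-\beta$. For $0<z\le1$, comparison with integrals gives

$$\sum_{s<t}\lambda_se^{-z\Lambda(s,t)}\le\frac1z,\qquad\sum_{u\ge n}\lambda_ue^{-z\Lambda_u}\le\frac ez\,e^{-z\Lambda_n}. \tag{3.2}$$

Also $ne^{-\Lambda_n}\to0$, because $e^{-\Lambda_n}$ is decreasing and summable.

We consider only radii $R$ with $C\subset B_R$, and define the weighted occupation times

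$$N(s,t):=\sum_{v=s}^{t-1}\lambda_v\mathbf 1\{x_v\in C\},\qquad O_R(s,t):=\sum_{v=s}^{t-1}\lambda_v\mathbf 1\{x_{v+1}\notin B_R\}.$$

**Lemma 3.1.** *Let (1.1) or (1.2) start in $C$ at time $s$. The following bounds hold uniformly in $s$, the initial distribution on $C$, and the policy.*

(a) *$\Pr(x_n\notin B_R)\le p(R)$ for all $n\ge s$, where $p(R)\to0$ as $R\to\infty$.*

(b) *There is a constant $\kappa>0$ such that $Ee^{-\kappa N(s,t)}\le e^{-\rho\Lambda(s,t)}$ for all $t\ge s$.*

(c) *For each $\gamma>0$ and all sufficiently large $R$,*

$$Ee^{\rho O_R(r,t)}\le(1+\kappa/\rho)\,e^{\rho\gamma\Lambda(r,t)}\qquad\text{whenever }s\le r\le t.$$

**Proof.** (a) For $u\ge0$, let $p_u(R)$ be the supremum of

$$\Pr(x_{v+1},\dots,x_{v+u}\notin C,\ x_{v+u+1}\notin B_R)$$

over both systems, all starting times $v$, all starting points in $C$, and all policies. By (2.1), $p_u(R)\le M_0e^{-\Lambda_u}$. For fixed $u$ we have $p_u(R)\to0$, since the $F_t$ are locally bounded uniformly in $t$ and $a$. Decomposing according to the last visit to $C$ before $n$ gives (a), with $p(R):=\sum_up_u(R)$.

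(b) Put $w(v,u):=(\lambda_{v+u}/\lambda_v)\,e^{\rho\Lambda(v,v+u)}$, so that $w(v,u)\le e^u$. We claim that

$$\lim_{m\to\infty}\ \sup_v\sum_{u\ge m}w(v,u)e^{-\Lambda_u}=0. \tag{3.3}$$

Let $n:=\lceil1/\lambda_v\rceil$. If $u<n$, then $w(v,u)\le e$. If $u\ge n$, then $\Lambda(v,v+u)\le2+\Lambda_u-\Lambda_n$ and $\lambda_{v+u}/\lambda_v\le n\lambda_u$. By (3.2), the sum in (3.3) is therefore at most

$$e\sum_{u\ge m}e^{-\Lambda_u}+\frac{e^3}{\beta}\,ne^{-\Lambda_n}\,e^{-\beta(\Lambda_m-\Lambda_n)^+}.$$

This tends to zero uniformly in $n$, since $ne^{-\Lambda_n}\to0$. Thus (3.3) holds.

Let $\mathcal F_v$ be generated by the states and observations up to time $v$. On $\{x_v\in C\}$, let $T>v$ be the time of the next visit to $C$. Write $e^{\rho\Lambda(v,T)}-1$ as a telescoping sum, and use $e^{\rho\lambda}-1\le2\lambda$ for $0\le\lambda\le1$. By (3.3) there is a constant $\kappa$ such that

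$$E[e^{\rho\Lambda(v,T)}\mid\mathcal F_v]\le1+2\lambda_v\sum_{u\ge0}w(v,u)M_0e^{-\Lambda_u}\le1+\kappa\lambda_v. \tag{3.4}$$

If $s=T_0<T_1<\cdots$ are the successive visits to $C$, it follows that

$$\exp\Big(\rho\Lambda(s,T_i)-\kappa\sum_{j<i}\lambda_{T_j}\Big),\qquad i\ge0,$$

is a supermartingale. Stop it at the first $i$ with $T_i\ge t$. The sum in the exponent is then $N(s,t)$, and (b) follows.

(c) The same telescoping gives, on $\{x_v\in C\}$,

$$E[e^{\rho O_R(v,T)}\mid\mathcal F_v]\le1+2\lambda_v\sum_{u\ge0}w(v,u)p_u(R).$$

By (3.3) and the properties of $p_u(R)$, the right side is at most $1+\rho\gamma\lambda_v$ for all $v$ once $R$ is large.

Let $T'$ be the first visit to $C$ at or after time $r$, and put $O_R(T',t)=0$ if $T'\ge t$. The supermartingale argument in (b) now yields

$$E[e^{\rho O_R(T',t)}\mid\mathcal F_{T'}]\le e^{\rho\gamma\Lambda(r,t)}.$$

Since $O_R(r,t)\le\Lambda(r,T')+O_R(T',t)$, it remains to bound $Ee^{\rho\Lambda(r,T')}$. If $T'>r$ and $v<r$ is the preceding visit to $C$, then

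$$e^{\rho\Lambda(r,T')}-1\le e^{-\rho\Lambda(v,r)}\big(e^{\rho\Lambda(v,T')}-1\big).$$

Summing over $v$ and using (3.4) and (3.2), we obtain $Ee^{\rho\Lambda(r,T')}\le1+\kappa/\rho$. ∎

Fix a policy and a horizon $t\ge1$. None of the constants below depends on either. Let $P$ be the law up to time $t$ of (1.1) with prior $\varphi_0$, and let $Q$ be that of (1.2) with prior $\psi_0$. For $s\le n\le t$ define

$$L(s,n):=\prod_{v=s}^{n-1}\frac{g(x_{v+1}-F_v(x_v,a_v))\,g(y_{v+1}-G_{v+1}(x_{v+1}))}{g(x_{v+1}-F_\infty(x_v,a_v))\,g(y_{v+1}-G_\infty(x_{v+1}))}.$$

Under $P$, the process $1/L(s,\cdot)$ is a martingale with mean one. Integrating the Gaussian variables one at a time also gives

$$E_PL(s,t)^\beta\le\exp\Big(\frac{\beta(1+\beta)}2\sum_{v=s}^{t-1}\varepsilon_v^2\Big),\qquad E_P\log L(s,t)\le\frac12\sum_{v=s}^{t-1}\varepsilon_v^2. \tag{3.5}$$

**Lemma 3.2.** *For each $\delta>0$ there are $R$ and $D$ such that $P(\Gamma)\ge1-\delta$. Here $\Gamma$ is the event that $x_1\in B_R$ and, for all $s<t$,*

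$$\log L(s,t)\le(\theta+3\beta)\Lambda(s,t)+D,\qquad\kappa O_R(s,t)\le\beta\Lambda(s,t)+D.$$

**Proof.** Choose $R$ so that $p(R)\le\delta/2$ and Lemma 3.1(c) holds with $\gamma=\beta/(2\kappa)$. For $j\ge1$, let $t_j$ be the least $s\ge0$ with $\Lambda(s,t)\le j$. Let $z>0$. From (3.1), (3.5), Lemma 3.1(c), Markov's inequality and the martingale maximal inequality, we get

$$\begin{aligned}
P\big(\log L(t_j,t)>(\theta+2\beta)j+z\big)&\le e^{2D_0}e^{-\beta^2j-\beta z},\\
P\Big(\min_{t_j\le s\le t}\log L(t_j,s)<-\beta j-z\Big)&\le e^{-\beta j-z},\\
P\big(\kappa O_R(t_j,t)>\beta j+z\big)&\le(1+\kappa/\rho)\,e^{-\rho(\beta j/2+z)/\kappa}.
\end{aligned}$$

Take $z$ so large that the sum of these bounds over all $j$ is at most $\delta/2$.

Suppose that none of these events occurs. Given $s<t$, put $j=\lceil\Lambda(s,t)\rceil$, so that $t_j\le s$. Then $L(s,t)=L(t_j,t)/L(t_j,s)$ and $O_R(s,t)\le O_R(t_j,t)$. The required inequalities follow with $D=2z+1$. ∎

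We now add a second trajectory. Under $\mathbf P$, let $(x,y)$ have law $P$. Given $(x,y)$, let $x'=(x'_0,\dots,x'_t)$ have the conditional $Q$-law of the state trajectory given $y_1,\dots,y_t$, as defined by Bayes' formula. In particular, $x'_t$ has conditional law $\psi_t$.

**Lemma 3.3.** *For each $R$ there is $M_R$ such that, for all $s<t$, all $z>0$ and all measurable $h\ge0$,*

$$\mathbf E\big[h(x'_s,\dots,x'_t);\ x'_s\in C,\ x_{s+1}\in B_R,\ L(s,t)\le z\big]\le M_R\,z\,\sup Eh(x_s,\dots,x_t).$$

*The supremum refers to (1.2) started at time $s$, and is over all initial distributions on $C$ and all policies.*

**Proof.** Condition on $\mathcal F_s$. We may suppose that $\psi_s(C)>0$, since otherwise the left side vanishes. Let $Q'$ be the law of (1.2) started at time $s$ from $\psi_s(\cdot\mid C)$, under the continuation of the policy. Then

$$E_Q[h\,\mathbf 1\{x_s\in C\}\mid y_1,\dots,y_t]\le E_Q[h\mid x_s\in C,\ y_1,\dots,y_t]=E_{Q'}[h\mid y_{s+1},\dots,y_t]=:\bar h .$$

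Consider the density of $(x_v,y_v)_{s<v\le t}$ under $P(\cdot\mid\mathcal F_s)$, divided by its density under $Q'$. This ratio equals

$$L(s,t)\,\frac{g(x_{s+1}-F_\infty(x_s,a_s))}{\int g(x_{s+1}-F_\infty(x,a_s))\,\psi_s(dx\mid C)}.$$

Let $1/M_R>0$ be the minimum of $g(x''-F_\infty(x,a))$ over $(x'',x,a)\in B_R\times C\times A$. When $x_{s+1}\in B_R$ and $L(s,t)\le z$, the ratio is at most $M_Rz$. Hence the conditional expectation in question is at most $M_Rz\,E_{Q'}\bar h=M_Rz\,E_{Q'}h$. ∎

**Lemma 3.4.** *For each $\delta>0$ there is $R'$ such that $\mathbf P(x'_n\notin B_{R'})\le\delta$ whenever $1\le n\le t$ and $\Lambda(n,t)\le1$.*

**Proof.** Take $R$, $D$ and $\Gamma$ from Lemma 3.2, with $\delta/2$ in place of $\delta$. Put

$$I_s:=\mathbf 1\{x'_s\in C,\ x_{s+1}\in B_R\},\qquad J_s:=\sum_{v=s}^{n-1}\lambda_vI_v.$$

Since $J_n=0$, we have the telescoping identity

$$1=e^{-\kappa J_0}+\sum_{s<n}\big(e^{\kappa\lambda_sI_s}-1\big)e^{-\kappa J_s}.$$

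On $\Gamma$ we have $I_0=1$ almost surely, and therefore

$$1\le(e^\kappa+1/\lambda_0)\sum_{s<n}\lambda_sI_se^{-\kappa J_s}. \tag{3.6}$$

Let $N'$ denote the occupation time $N$ computed along $x'$. Then $J_s\ge N'(s,n)-O_R(s,t)$. Since $\Lambda(s,t)\le\Lambda(s,n)+1$, on $\Gamma$ we have

$$e^{-\kappa J_s}\le e^{D+1}e^{\beta\Lambda(s,n)}e^{-\kappa N'(s,n)},\qquad L(s,t)\le e^{D+1}e^{(\theta+3\beta)\Lambda(s,n)}.$$

Multiply (3.6) by the indicator of $\Gamma\cap\{x'_n\notin B_{R'}\}$. To the term with index $s$, apply Lemma 3.3 with $h=e^{-\kappa N(s,n)}\mathbf 1\{x_n\notin B_{R'}\}$. By Lemma 3.1(a) and (b),

$$\sup Eh\le\min\{e^{-\rho\Lambda(s,n)},\,p(R')\}\le e^{-(\rho-\beta)\Lambda(s,n)}\,p(R')^{\beta/\rho}.$$

Now $\theta+4\beta-(\rho-\beta)=-\beta$. Hence, with a constant $M$ that does not depend on $R'$,

$$\mathbf P\big(\Gamma\cap\{x'_n\notin B_{R'}\}\big)\le Mp(R')^{\beta/\rho}\sum_{s<n}\lambda_se^{-\beta\Lambda(s,n)}\le\frac M\beta\,p(R')^{\beta/\rho}.$$

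This is at most $\delta/2$ for large $R'$. ∎

The following inequality is a form of the two-copy estimate in [10] and [1]. We include its short proof.

**Lemma 3.5.** *Fix $m<t$, actions $a_m,\dots,a_{t-1}$, and observations $y_{m+1},\dots,y_t$. Let $z$ and $z'$ be independent trajectories on $[m,t]$, drawn from the posterior laws of (1.2) for two arbitrary priors at time $m$. Let $S$ be the number of $v\in[m,t)$ for which $z_v,z_{v+1},z'_v,z'_{v+1}$ all lie in $B_R$. Then*

$$\|\mathrm{law}(z_t)-\mathrm{law}(z'_t)\|\le E\,\omega_R^S,$$

*where $\omega_R\in(0,1)$ depends only on $R$ and $F_\infty$.*

**Proof.** Let $i_v$ be the indicator that $v$ is counted in $S$, and put

$$k_v:=g(z_{v+1}-F_\infty(z_v,a_v))\,g(z'_{v+1}-F_\infty(z'_v,a_v))\le1 .$$

By compactness there is $\omega_R\in(0,1)$ with $k_v\ge(1-\omega_R)i_v$. Then $k_v^0:=k_v-(1-\omega_R)i_v$ satisfies $0\le k^0_v\le\omega_R^{i_v}k_v$.

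The joint law of $(z,z')$ is proportional to the product of the two priors, the observation likelihoods, and

$$\prod_vk_v=\prod_vk_v^0+\sum_v\Big(\prod_{u<v}k_u^0\Big)(1-\omega_R)\,i_v\prod_{u>v}k_u .$$

The part of this law that comes from the $v$-th summand is invariant under exchanging $(z_{v+1},\dots,z_t)$ with $(z'_{v+1},\dots,z'_t)$. It therefore contributes nothing to $\Pr(z_t\in B)-\Pr(z'_t\in B)$, for any Borel set $B$. The part that comes from $\prod_vk^0_v$ has mass at most $E\,\omega_R^S$. ∎

**Proof of (a).** Fix $\delta>0$ and an integer $l\ge1$. Put $m=t-l$, and take $t$ so large that $m\ge1$ and $\Lambda(m,t)\le1$.

Let $\tilde P$ be the law of the system that follows (1.1) through time $m$ and (1.2) afterwards, and let $\tilde\varphi_t$ be its filter. By (3.5) and Pinsker's inequality,

$$\|P-\tilde P\|\le d_t:=\tfrac12\Big(\sum_{v=m}^{t-1}\varepsilon_v^2\Big)^{1/2},$$

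and $d_t\to0$ as $t\to\infty$. The triangle inequality for the joint laws of $(x_t,y_1,\dots,y_t)$ gives $E_P\|\varphi_t-\tilde\varphi_t\|\le2d_t$.

Given the observations, the $\tilde P$-law of $(x_m,\dots,x_t)$ is the posterior of (1.2) with prior $\varphi_m$. The law of $(x'_m,\dots,x'_t)$ is the corresponding posterior with prior $\psi_m$. Replace $P$ by $\tilde P$, apply Lemma 3.5, and return to $P$. Each replacement costs at most $d_t$, so

$$E_P\|\varphi_t-\psi_t\|\le4d_t+\mathbf E\,\omega_R^S,$$

where $S$ is computed from $x$ and $x'$.

By Lemmas 3.1(a) and 3.4 we can choose $R$, independently of $l$, so that for every $v\in[m,t]$ each of $x_v$ and $x'_v$ lies outside $B_R$ with probability at most $\delta$. Then $\mathbf E(l-S)\le4\delta l$, and so $\mathbf P(S<l/2)\le8\delta$. Consequently

$$\limsup_{t\to\infty}\ \sup_\pi E^\pi\|\varphi_t-\psi_t\|\le8\delta+\omega_R^{l/2}.$$

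Let $l\to\infty$ and then $\delta\to0$. ∎

**Proof of (b).** For a policy $\sigma$ used from time $t$ on, let $V_t(\sigma,\varphi)$ be its discounted cost in (1.1) with prior $\varphi$. Let $V_\infty(\sigma,\psi)$ be its cost in (1.2) with prior $\psi$. Pinsker's inequality, applied to each stage, gives

$$|V_t(\sigma,\varphi)-V_\infty(\sigma,\psi)|\le\frac{\|\varphi-\psi\|}{1-\alpha}+e_t,\qquad e_t:=\frac12\Big(\sup_{v\ge t}\varepsilon_v\Big)\sum_{j\ge0}\alpha^j\sqrt j. \tag{3.7}$$

Given $y_1,\dots,y_t$, the continuation $\sigma$ of $\pi^\infty$ minimizes $V_\infty(\cdot,\psi_t)$, and its actual conditional cost is $V_t(\sigma,\varphi_t)$. Using (3.7) twice, we obtain

$$\Delta_t\le\frac2{1-\alpha}E^{\pi^\infty}\|\varphi_t-\psi_t\|+2e_t,$$

which tends to zero by (a). ∎

## 4 Proof of Theorem 2.6

The idea is as follows. For a sparse sequence of horizons $n$, the state can be launched at time 1 on an excursion of length about $n$, with probability a little below $e^{-\Lambda_n}$. During that excursion the sensor reproduces the law of the actual observations, including the offset and the effects of all shorter excursions. The data then favor the excursion by a likelihood factor of about $e^{\theta\Lambda_n}$, which outweighs its small prior probability. A similar takeover of the posterior by increasingly remote hypotheses is known in misspecified Bayesian inference; see [6].

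**Parameters.** Choose $q\in(1,2)$ and $\gamma\in(0,1/2)$ with

$$\theta(1-\gamma)^2\ge q^3(1+\gamma^2). \tag{4.1}$$

Extend $u\mapsto\Lambda_u$ to $[0,\infty)$ by linear interpolation, and put $r(u):=e^{\Lambda_u}$. The extension is concave, so $r(u+v)\le r(u)r(v)$. Also $r(u)\le e^u$.

Choose integers $2\le n_0<n_1<\cdots$, and put $K_m:=\lceil\sqrt{n_m}\rceil$ and $N_m:=n_m+K_m$. We let $n_m$ grow so fast that

$$\sum_{m\ge0}\sqrt{2\theta\lambda_{n_m}}\le\gamma,\qquad K_m\ge N_{m-1}+3,\qquad\min\{\Lambda_{n_m},\log n_m\}\ge m\,n_{m-1}\quad(m\ge1). \tag{4.2}$$

**The state equation.** Define a positive probability density on $[0,\infty)$ by

$$f(u):=\begin{cases}c_0e^{-q\Lambda_{N_m}}&\text{if }N_m\le u<N_m+1\text{ for some }m\ge1,\\ c_0e^{-u^3}&\text{otherwise,}\end{cases}$$

where $c_0$ is the normalizing constant. Since $\Lambda_{N_m}\ge m$, we have $\int r^{q'}f<\infty$ for every $q'<q$.

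Let $Z(u):=\exp(2^u)$, and call its inverse $\ell(x):=\log_2\log x$ the *level* of $x>1$. Taking a square root lowers the level by one.

Let $\Phi$ be the standard normal distribution function. Define $h:\mathbb R\to[0,\infty)$ by $h=0$ on $[0,e^2]$, by $h(x)=\ell(x)-1$ for $x\ge e^2$, and by

$$\Phi(x-e)=\Phi(-e)\int_{h(x)}^\infty f(u)\,du\qquad\text{for }x\le0.$$

Then $h$ is continuous, and $h(x)\to\infty$ as $|x|\to\infty$. Put

$$F(x):=Z(h(x)).$$

Thus $F\ge e$ everywhere, and $F(x)=\max\{e,\sqrt x\}$ for $x\ge0$.

Let $\xi$ be standard normal. On $\{e+\xi<0\}$, the variable $h(e+\xi)$ has density $\Phi(-e)f$. On the negative axis, the density of $z+\xi$ with $z\ge e$ is at most that of $e+\xi$. Hence

$$\Pr\big(z+\xi<0,\ h(z+\xi)\in B\big)\le\int_Bf\qquad\text{for all }z\ge e\text{ and all Borel sets }B. \tag{4.3}$$

**Lemma 4.1.** *The chain $x_{t+1}=F(x_t)+\xi_t$ satisfies (2.1) with $C=[-R,R]$, for some $R$ and $M_0$.*

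**Proof.** Put $W(x):=r(h(x)+2)$, and fix $q'\in(1,q)$. For $x\ge0$,

$$r(h(x))\le4^{h(x)}=(\log F(x))^2\le e^2+x .$$

Together with (4.3), this shows that the $L^{q'}$ norm of $W(z+\xi)$ is at most a constant times $z$, for $z\ge e$. By Hölder's inequality and the Gaussian tail bound, there is $M_1$ such that

$$E\big[W(z+\xi);\ |\xi|>z/2\big]\le M_1/z\qquad\forall z\ge e. \tag{4.4}$$

Choose $R\ge e^2$ so that $F\ge\max\{6,4M_1\}$ outside $C$. Put

$$\tau:=\min\{t\ge0:x_t\in C\},\qquad\sigma:=\min\{t\ge1:|\xi_{t-1}|>F(x_{t-1})/2\},$$

and start the chain at $x\notin C$. For $1\le t<\sigma\wedge\tau$ we have $R<x_t\le\frac32F(x_{t-1})$. By induction, for these $t$,

$$\tfrac49x_t\le F(x)^{2^{-(t-1)}}=Z(h(x)-t+1).$$

Since $\frac94e<R$, this is impossible for $t=\lceil h(x)\rceil+1$. Thus $\sigma\wedge\tau\le h(x)+2$.

For $t<\sigma\wedge\tau$, the numbers $F(x_t)$ are at least $4M_1$. Each is at most half the preceding one, because $\sqrt{3z/2}\le z/2$ for $z\ge6$. So (4.4) gives

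$$E_x[W(x_\sigma);\ \sigma\le\tau]\le E_x\sum_{t<\sigma\wedge\tau}\frac{M_1}{F(x_t)}\le\frac12 .$$

We deduce by induction on $n$ that $E_xr(\tau\wedge n)\le2W(x)$ for all $x$. This is clear if $n=0$ or $x\in C$. Otherwise, submultiplicativity of $r$, the strong Markov property at $\sigma$, and the induction hypothesis give

$$E_xr(\tau\wedge n)\le W(x)\big(1+2E_x[W(x_\sigma);\ \sigma\le\tau]\big)\le2W(x).$$

Finally, let $x\in C$. By Markov's inequality the left side of (2.1) is at most $2E_xW(x_1)/r(u)$, and $E_xW(x_1)$ is bounded on $C$. ∎

From now on $x_0=0$. At stage $m\ge1$ we abbreviate

$$n=n_m,\quad n'=n_{m-1},\quad K=K_m,\quad N=N_m,\quad\zeta=n^2/Z(K).$$

Asymptotic notation refers to $m\to\infty$.

Call a time $s$ a *launch* if $x_s<0$ and $h(x_s)\ge N$. Let $\mathcal E_m$ be the exceptional event that, for some $t<n$, either $|\xi_t|>n$, or $x_t<0$ and $K-1<h(x_t)<N$.

**Lemma 4.2.** *For all large $m$ the following statements hold.*

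(a) *$\Pr(\mathcal E_m)\le e^{-9n}$, and the probability of a launch before time $n$ is $o(1)$.*

(b) *Outside $\mathcal E_m$, if there is no launch before time $t\le n$, then $x_1,\dots,x_t<Z(K)$.*

(c) *Outside $\mathcal E_m$, if $s$ is a launch and $s<t\le n$, then $x_t\ge Z(K)$ and*

$$|\ell(x_t)-h(x_s)+(t-s-1)|\le\zeta .$$

**Proof.** (a) By (4.2), $f(u)=c_0e^{-u^3}$ on $(K-1,N)$. Hence (4.3) gives

$$\Pr(\mathcal E_m)\le2ne^{-n^2/2}+nc_0e^{-(K-1)^3},$$

and $K\ge\sqrt n$. The probability of a launch before time $n$ is at most $n\int_N^\infty f\le ne^{-\Lambda_n}\int rf$, which tends to zero.

(b) Suppose that $x_s<Z(K)$ and that $s<n$ is not a launch. Then $F(x_s)\le Z(K-1)$, so $x_{s+1}\le Z(K-1)+n<Z(K)$. The claim follows by induction.

(c) The point $F(x_s)$ has level $h(x_s)\ge n+K$. Adding a number of modulus at most $n$ to a point of level at least $K$ changes its level by at most $n/Z(K)$. Applying $F$ to such a point lowers its level by exactly one. By induction on $t$, the error in (c) is at most $(t-s)n/Z(K)\le\zeta<1$, and the level stays above $K$. ∎

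**The sensor and the offsets.** We construct $G_\infty=\sum_{m\ge1}u_m$, where $u_m$ is continuous, vanishes outside $[Z(K_m+2),Z(N_m+1)]$, and satisfies

$$|u_m|\le\gamma_m:=\sum_{j<m}\sqrt{2\theta\lambda_{n_j}}\le\gamma .$$

By (4.2) these intervals are disjoint and tend to infinity. Hence $G_\infty$ is continuous and $|G_\infty|\le\gamma$. Write $G^{m-1}:=\sum_{1\le j<m}u_j$. Then $|G^{m-1}|\le\gamma_{m-1}$, and $G_\infty=G^{m-1}$ on $(-\infty,Z(K_m))$.

We take $b_t=0$ for $t\le n_0$, and $b_t=\pm\sqrt{2\theta\lambda_t}$ for $t>n_0$. Thus $\varepsilon_t^2=b_{t+1}^2\le2\theta\lambda_t$.

Suppose that $G^{m-1}$ and the $b_t$ with $t\le n'$ have been chosen. Let $t_m$ be the least integer $t$ with $\Lambda_t\ge\Lambda_n/q$, and put

$$\Sigma:=\sum_{n'<t\le t_m}2\theta\lambda_t,\qquad Y:=\sum_{n'<t\le t_m}b_t\big(G^{m-1}(x_t)+\eta_t\big).$$

By (4.2), $\Sigma\ge(2\theta/q-o(1))\Lambda_n$.

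First choose the signs of $b_t$ for $n'<t\le n$. If they were independent fair signs, independent of the noise, we would have $Ee^{sY}\le e^{s^2(1+\gamma^2)\Sigma/2}$ for all real $s$. On average over the signs, therefore,

$$\Pr(\pm Y\ge z\Sigma)\le\exp\Big(-\frac{z^2\Sigma}{2(1+\gamma^2)}\Big)\qquad(z>0).$$

By Markov's inequality, some deterministic choice of signs satisfies, up to a factor 3, both the bound for $+Y$ with $z=1-\gamma$ and the bound for $-Y$ with $z=\gamma$. Fix such a choice. By (4.1),

$$\Pr\big(Y\ge(1-\gamma)\Sigma\big)\le e^{-(q^2-o(1))\Lambda_n},\qquad\Pr(Y<-\gamma\Sigma)=o(1). \tag{4.5}$$

Next we define $u_m$. Put $S_t:=G^{m-1}(x_t)+b_t$ for $1\le t\le n$. Then $|S_t|\le1$ for all these $t$, and $|S_t|\le\gamma_m<1/2$ for $t>n'$. Round each coordinate of $(S_t)_{n'<t\le n}$ towards zero to a multiple of $1/n$. The rounded vector takes at most $(n+1)^n$ values. It therefore has the law of $(s_t(U))_{n'<t\le n}$, where $U$ is uniform on $[0,1]$ and the $s_t$ are step functions, bounded by $\gamma_m$, on a common partition of $[0,1]$ into at most $(n+1)^n$ intervals.

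Let $\mathcal D$ be the set of endpoints of these intervals, including $0$ and $1$. Define

$$u_m\big(Z(N+2-t+v)\big):=s_t(v)\min\{1,\ \mathrm{dist}(v,\mathcal D)/\zeta\}\qquad(n'<t\le n,\ 0\le v\le1), \tag{4.6}$$

and let $u_m=0$ elsewhere. This function is continuous and has the required support and bound. The construction is complete.

Let $P$ be the law of (2.2), and let $Q$ be the law of its limiting system.

**Lemma 4.3.** *As $m\to\infty$,*

$$\max_{t_m\le t\le n_m}E_P\,\psi_t\big((-\infty,Z(K_m))\big)\to0 .$$

**Proof.** Let $\nu$ be the law of $(S_t+\eta_t)_{1\le t\le n}$, and let $\nu'$ be the law of $(S_t\mathbf 1\{t>n'\}+\eta_t)_{1\le t\le n}$. We compare $P$ with $\nu$, then $\nu$ with $\nu'$, and then $\nu'$ with a conditional law of $Q$.

By Lemma 4.2(a) and (b), the $P$-law of $(y_1,\dots,y_n)$ is within $o(1)$ of $\nu$ in total variation.

Given the state trajectory, the likelihood ratio of the two Gaussian vectors that define $\nu$ and $\nu'$ has second moment $\exp(\sum_{t\le n'}S_t^2)\le e^{n'}$. By the Cauchy–Schwarz inequality,

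$$\Big(\int w\,d\nu\Big)^2\le e^{n'}\int w\,d\nu'\qquad\text{for all measurable }0\le w\le1. \tag{4.7}$$

Now consider the event $\mathcal L:=\{x_1<0,\ N\le h(x_1)<N+1\}$. Since $x_1=e+\xi_0$ and $\Lambda_n\le\Lambda_N\le\Lambda_nN/n$, we have

$$\Pr(\mathcal L)=\Phi(-e)c_0e^{-q\Lambda_N}=e^{-(q+o(1))\Lambda_n}. \tag{4.8}$$

Given $\mathcal L$, the variable $U:=h(x_1)-N$ is uniform on $[0,1]$. Suppose that $\mathcal L$ occurs, that $\mathcal E_m$ does not, and that $\mathrm{dist}(U,\mathcal D)>2\zeta$. Then Lemma 4.2(c) and (4.6) give

$$G_\infty(x_t)=0\quad(1\le t\le n'),\qquad G_\infty(x_t)=s_t(U)\quad(n'<t\le n).$$

The conditional probability of the excluded cases is at most $e^{-9n}/\Pr(\mathcal L)+4\zeta(n+1)^n$. This is $o(1/n)$, because $\Lambda_n\le n$ and $\log Z(K)\ge2^{\sqrt n}$. Rounding moved the vector $(S_t)$ by at most $n^{-1/2}$ in Euclidean norm, and a shift of that size changes a standard Gaussian law by at most $n^{-1/2}$ in total variation. Hence the $Q(\cdot\mid\mathcal L)$-law of $(y_1,\dots,y_n)$ is within $O(n^{-1/2})$ of $\nu'$.

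Fix $t\in[t_m,n]$, and define

$$\mathcal T:=\Big\{\sum_{n'<v\le t_m}b_vy_v\ge(1-\gamma)\Sigma\Big\},\qquad w:=\psi_t\big((-\infty,Z(K))\big)\,\mathbf 1_{\mathcal T}.$$

Both depend only on $y_1,\dots,y_t$. Under $Q$ the filter $\psi_t$ is exact, so

$$E_Qw=Q\big(\{x_t<Z(K)\}\cap\mathcal T\big).$$

Suppose that $x_t<Z(K)$ and that $\mathcal E_m$ does not occur. By Lemma 4.2(c) there has been no launch before $t$. By Lemma 4.2(b), the observations of the limiting system are then $y_v=G^{m-1}(x_v)+\eta_v$ for all $v\le t$. Therefore (4.5) gives

$$E_Qw\le\Pr(\mathcal E_m)+\Pr\big(Y\ge(1-\gamma)\Sigma\big)\le e^{-(q^2-o(1))\Lambda_n}.$$

Since $E_Q[w\mid\mathcal L]\le E_Qw/\Pr(\mathcal L)$, we conclude from (4.7) and (4.8) that

$$\Big(\int w\,d\nu\Big)^2\le e^{n'}\Big(e^{-(q^2-q-o(1))\Lambda_n}+O(n^{-1/2})\Big).$$

By (4.2) this tends to zero, uniformly in $t$.

Under $\nu$, the sum that defines $\mathcal T$ has the law of $Y+\Sigma$. So $\nu(\mathcal T)\to1$ by (4.5), and the factor $\mathbf 1_{\mathcal T}$ can be removed from $w$. Replacing $\nu$ by $P$ proves the lemma. ∎

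We can now prove the three assertions of the theorem.

**Proof of (a).** By Lemma 4.2(a) and (b),

$$E_P\,\varphi_t\big((-\infty,Z(K_m))\big)=P\big(x_t<Z(K_m)\big)\to1$$

uniformly in $t\le n_m$. Together with Lemma 4.3, this gives $E_P\|\varphi_t-\psi_t\|\to1$ uniformly for $t_m\le t\le n_m$. ∎

**Proof of (b) and (c).** The proof of Lemma 3.1(a) uses only (2.1) and local boundedness of $F$. So there is $R_1$ with $P(x_t>R_1)\le\delta/2$ for all $t$. Put

$$\chi(x):=\min\{1,(x-R_1)^+\},\qquad c(x,a):=|a-\chi(x)|.$$

The constant action $0$ has expected cost at most $\delta/2$ at every stage. Hence $EV_t(\varphi_t)\le\delta/(2(1-\alpha))$.

The actions affect neither the states nor the observations. Every optimal selector therefore satisfies $f^*(\psi)=1$ whenever $\int\chi\,d\psi>1/2$. By Lemma 4.3, under $\pi^\infty$ we have $P(a_t=1)\to1$ uniformly for $t_m\le t\le n_m$. For these $t$,

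$$E^{\pi^\infty}c(x_t,a_t)\ge1-\delta/2-o(1). \tag{4.9}$$

By concavity of $\Lambda$, $t_m\le\lceil n_m/q\rceil$, so $n_m-t_m\to\infty$. Thus

$$\liminf_{m\to\infty}\Delta_{t_m}\ge\frac{1-\delta}{1-\alpha},$$

which proves (b).

If $t\lambda_t\to k$, then $\Lambda_t\sim k\log t$, and so $t_m=n_m^{1/q+o(1)}=o(n_m)$. Averaging (4.9) gives (c). ∎

## 5 Concluding remarks

In the CO case there is no threshold. The estimate (3.7) remains valid for policies that observe the state, and both of its priors are then the unit mass at $x_t$. The loss of a stationary optimal policy of the limiting system is therefore at most $2e_t$, which tends to zero whenever $\varepsilon_t$ does.

The failure in Theorem 2.6 is not caused by a filter that is unstable in the usual sense. Theorem 2.4 with $\varepsilon_t\equiv0$ shows that the same filter forgets any prior on $C$ when the data come from (1.2).

The uniform distance in Assumption 2.2(c) cannot be replaced by the pointwise convergence used in [7], even for a stable linear limit. Take $x_0=0$ and

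$$F_t(x,a)=x/2,\qquad G_t(x)=x+100^t(x-R_t)^+,\qquad R_t\uparrow\infty .$$

On each compact set, $G_t$ eventually equals $G_\infty(x)=x$. The limiting filter is a Kalman filter with bounded variance and gains in $[1/2,5/9]$, so its mean gives weight at least $5^{-t}$ to each of $y_1,\dots,y_t$. If $R_t$ grows slowly enough, then by ergodicity, with probability tending to one, some $s\in[t/2,t]$ has $x_s\ge R_s+1$. That observation adds at least $2^t$ to the mean, and the other perturbations are nonnegative. Hence $\psi_t$ escapes to infinity in probability, while the laws of $x_t$ remain tight.

Finally, the threshold is sharp over the class of systems with a given tail bound, and a particular system may tolerate larger errors. Our two theorems do not decide the boundary case $\varepsilon_t^2\sim2\lambda_t$.
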